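# The Minimal Coding Penalty for Degree Correction on Sparse Simple Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian score of a degree-corrected block model depends on the prior chosen for its degree parameters. We determine how closely one code can follow the best vertex-symmetric prior on every graph. We use the Poisson likelihood, evaluated on simple graphs with $n$ vertices and $m\sim\rho n$ edges, and encode each graph together with an assignment to $k$ blocks. For fixed $\rho,\delta>0$, the least worst-case excess length is asymptotic to $\frac98(32\kappa^8m^2)^{1/9}$ for $k=1$, to $\kappa(k-1)(2n)^{1/4}$ for $2\le k\le n^{1/4-\delta}$, and to $\frac14k^2\ln(n/k^2)$ for $n^{1/4+\delta}\le k\le n^{1/2-\delta}$. Here $\kappa>1.41$ is a universal constant defined by a limit. No choice of prior attains the first two rates. If the model is instead conditioned on producing a simple graph, the least excess has order $\sqrt{km}$ for $k\le n^{1/4}$.

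## I. Introduction

Block models summarize a network by sorting its vertices into groups with similar connections [1]. Their degree-corrected version (DC-SBM) adds a parameter for each vertex, so that hubs and leaves can share a group [2]. Any comparison of the two must put a price on these parameters.

Yan [3] sets this price by integrating the parameters out. He reads integrated complete likelihoods (ICLs) as codes, evaluates the Poisson likelihood of the DC-SBM on simple graphs, and after a normalization reaches a Bayesian information criterion (BIC) with a penalty of order $k^2\ln n$. One can try to improve this framework by changing the prior, by choosing the prior after seeing the graph, or by using a code that is not Bayesian. We ask where such improvements must stop.

Let $P^*(G,g)$ be the largest ICL that a graph $G$ with block assignment $g$ receives from any prior that treats the vertices of each block alike. Let $R_k$ be the least number such that $-\ln P^*+R_k$ is a valid code length on simple graphs with $n$ vertices and $m\sim\rho n$ edges. Our main result is that, for fixed $\rho,\delta>0$,

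$$
R_k\sim\begin{cases}
\frac98\,(32\kappa^8m^2)^{1/9}, & k=1,\\[2pt]
\kappa\,(k-1)\,(2n)^{1/4}, & 2\le k\le n^{1/4-\delta},\\[2pt]
\frac14\,k^2\ln(n/k^2), & n^{1/4+\delta}\le k\le n^{1/2-\delta}.
\end{cases}\tag{1}
$$

Thus a penalty of order $k^2\ln n$ becomes sufficient only at about $n^{1/4}$ blocks. Below that, the penalty is linear in $k$ from $k=2$ onward, and its leading term does not depend on $\rho$.

The exponents come from a competition between hubs and multiple edges. There are about $\sqrt B$ statistically distinguishable degrees of order $B$. Hubs with such degrees add about $\sqrt B$ nats of complexity, and their squared degrees sum to $Q\approx B^{5/2}$. Avoiding multiple edges costs about $(Q/m)^2$ nats in a single block. It costs only about $Q/n$ when the hubs have their own block and attach to a block of leaves. Balancing gain and cost gives $2/9$ and $1/4$.

Section II reviews earlier work. Section III reduces $R_k$ to a sum over degree profiles and computes the complexity of the hubs. Section IV proves (1). It then shows, for $k\le n^{1/4}$, that every Bayesian code pays at least order $k^{2/3}n^{1/3}$, and that conditioning the model on simplicity raises the minimal penalty to order $\sqrt{km}$.

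## II. Background and related work

### A. Bayesian model selection

Exact ICLs were derived for the plain block model in [4] and for the DC-SBM with a flat Dirichlet prior in [3]. Peixoto [5] instead encodes a degree histogram in each block. Counting histograms in this way gives $R_k=O(\sqrt{km}+k^2\ln n)$. Papamichalis and Ruane [6] analyze how particular degree priors affect the selected partition, and Cerqueira et al. [7] prove consistency of a penalized marginal likelihood. These works study given criteria, whereas we optimize over all codes.

### B. The minimum description length principle

The least worst-case excess code length over a model class is the logarithm of the sum of its maximized likelihoods [8]. If multiple edges are allowed, our problem splits into one instance of *pattern coding* per block. Orlitsky et al. [9] placed the redundancy of patterns of length $D$ between orders $D^{1/3}$ and $D^{1/2}$. Acharya et al. [10], [11] showed that it is $D^{1/3}$ up to logarithmic factors. This gives $R_k\le k^{2/3}n^{1/3+o(1)}+O(k^2\ln n)$, the best bound we know how to extract from earlier work. By (1), the exponent $1/3$ is not the right one for simple graphs.

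We borrow Poisson sampling and the grouping of means into intervals from [10], [11]. Discretizing mixtures by their moments is standard [12]. The comparison of permuted samples with independent ones is studied in [13].

### C. The probability of being simple

Classical estimates of this probability require small maximum degree [14] or $\sum_u d_u^2=O(m)$ [15]. The degree sequences behind the first two cases of (1) satisfy neither condition. For one lower bound we use the local lemma method of Lu and Székely [16], [17]. The upper bounds must cover arbitrary degree sequences, and we prove them directly.

## III. Universal coding of the DC-SBM

This section defines the penalty, separates it into a degree part and a graph part, and analyzes the degree part. Throughout, $m/n\to\rho\in(0,\infty)$ and $\delta\in(0,1/4)$ is fixed. Constants $c,C>0$ may depend on $\rho$ and $\delta$. All estimates are uniform in $k$ over the stated range.

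### A. The degree-corrected block model

Each vertex receives a label $g(u)\in\{1,\dots,k\}$ from a distribution $q$. Given $g$, the edge counts are independent Poisson variables, with mean $\theta_u\theta_v\omega_{g(u)g(v)}$ for $u<v$ and mean $\theta_u^2\omega_{g(u)g(u)}/2$ for loops. The $\theta_u$ in block $s$ sum to its size $n_s$.

Let $d_u$ be the degree of $u$ and $m_{st}$ the number of edges between blocks $s$ and $t$. Put $e_{st}=m_{st}$ for $s\ne t$, $e_{ss}=2m_{ss}$, and $D_s=\sum_te_{st}$. On a simple graph,

$$
P(G,g\mid\theta,\omega,q)=\prod_u\theta_u^{d_u}\prod_sq_s^{n_s}\prod_{s\le t}\omega_{st}^{m_{st}}e^{-N_{st}\omega_{st}},
$$

where $N_{st}=n_sn_t$ for $s<t$ and $N_{ss}=n_s^2/2$. This is the likelihood of [3], with the diagonal factor $1/2$ of [2] retained.

Call a prior *symmetric* if, given $g,\omega,q$, the law of $\theta$ is invariant under permutations $\pi$ within blocks. The supremum of the ICL over symmetric priors is

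$$
P^*(G,g)=\sup_{\theta,\omega,q}\ \operatorname{avg}_\pi P(G,g\mid\theta\circ\pi,\omega,q).
$$

A *code* is a function $\ell(G,g)$ with $\sum e^{-\ell}\le1$, the sum running over all $g$ and all simple graphs with $n$ vertices and $m$ edges. Its *regret* is $\max(\ell+\ln P^*)$. The least possible regret is

$$
R_k=\ln\sum_{G,g}P^*(G,g),
$$

and it is attained by $\ell=-\ln P^*+R_k$ [8].

### B. Reduction to degree profiles

The model can be sampled by first drawing the independent Poisson counts $m_{st}$. Block $s$ then has $D_s$ edge ends, called *slots*, and each slot independently picks vertex $u$ with probability $\theta_u/n_s$. Given the degrees, the slots of each block are matched uniformly to its *stubs*, of which $u$ owns $d_u$.

The *profile* $\lambda_s$ is the multiset of nonzero degrees in block $s$. It is a partition of $|\lambda_s|=D_s$. Let $\sigma(\lambda_1,\dots,\lambda_k)$ be the probability that the matchings give a simple graph. It depends on $(m_{st})$ but not on the parameters. Let $M_r(\lambda)$ be the largest probability that $|\lambda|$ independent draws from a distribution on $r$ points have profile $\lambda$.

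Averaging over $\pi$ spreads the probability of a profile evenly over its degree sequences. Maximizing each factor and summing therefore gives

$$
e^{R_k}=\sum_{(n_s),(m_{st})}VZ,\qquad
Z=\sum_{\lambda_1,\dots,\lambda_k}\sigma(\lambda_1,\dots,\lambda_k)\prod_sM_{n_s}(\lambda_s),\tag{2}
$$

where

$$
V=n!\prod_s\frac{(n_s/n)^{n_s}}{n_s!}\prod_{s\le t}p(m_{st}),\qquad p(j)=\frac{j^je^{-j}}{j!}.
$$

For $j\ge1$ we have $1/(e\sqrt j)\le p(j)\le1/\sqrt j$. The multinomial factor of $V$ lies between $(n+1)^{-k}$ and $1$. Hence

$$
R_k=\max_{(n_s),(m_{st})}\ln Z+O(k^2\ln n).\tag{3}
$$

For the plain model, where $\theta\equiv1$, the corresponding $Z$ is at most $1$.

For a list $\mu$ of means, let $W_\mu(\lambda)$ be the probability that independent Poisson counts with these means have profile $\lambda$. Conditioning on their total shows that

$$
W_\mu(\lambda)\le M_r(\lambda)\le\frac1{p(|\lambda|)}\sup_{\mu'}W_{\mu'}(\lambda).\tag{4}
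$$

Here $\mu$ is any list with at most $r$ entries, and $\mu'$ ranges over lists with $r$ entries and sum $|\lambda|$.

### C. Vertices with similar expected degrees

We need a permanent bound of the type introduced by Soules [18]. The proof follows Radhakrishnan's entropy argument [19].

**Lemma 1.** *If a nonnegative $r\times r$ matrix $A$ has row means $\bar a_i$ and row maxima $a_i^*$, then*

$$
\frac{\operatorname{per}A}{r!}\le\prod_i\Big(\bar a_i+\frac{1+\ln r}{r}\,a_i^*\Big).
$$

*Proof.* Assume $r\ge2$ and $\operatorname{per}A>0$. Draw a permutation $\pi$ with probability proportional to $\prod_iA_{i\pi(i)}$, and reveal its values in an independent uniform order. Let $U_i$ be the set of columns still unused when row $i$ is reached. The chain rule for the entropy $\mathsf H$ and Gibbs' inequality give

$$
\ln\operatorname{per}A=\mathsf H(\pi)+\mathbb E\sum_i\ln A_{i\pi(i)}\le\sum_i\mathbb E\ln\sum_{l\in U_i}A_{il}.
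$$

The size $j=|U_i|$ is uniform on $\{1,\dots,r\}$. Given $\pi$ and $j$, the inner sum has mean at most

$$
a_i^*+\frac{j-1}{r-1}(r\bar a_i-a_i^*)\le j\,(\bar a_i+a_i^*/j).
$$

Apply Jensen's inequality given $(\pi,j)$, and then to $\ln(\bar a_i+a_i^*/j)$. Finally use $\mathbb E\ln j=(\ln r!)/r$ and $\mathbb E(1/j)\le(1+\ln r)/r$. ∎

For the rest of this section, $t\ge0$ is a real variable and $f_t$ is the Poisson distribution with mean $t^2/4$. For an interval $I$ and a weight $\psi:\mathbb N_0\to[0,2]$, put

$$
S_I(r;\psi)=\sum_{x\in\mathbb N_0^r}\ \prod_i\psi(x_i)\ \sup_{t\in I^r}\frac{\operatorname{per}[f_{t_j}(x_i)]}{r!}.
$$

**Lemma 2.** *Suppose $I$ has length $L$, $z\ge1/2$, and $\sum_xf_t(x)\psi(x)\le z$ for all $t\in I$. Then $S_I(r;\psi)\le z^r\exp(C_L\ln^2(r+1))$.*

*Proof.* By Cauchy–Schwarz, $\sum_x|\partial_tf_t(x)|\le1$. So every interval $I'$ satisfies

$$
\sum_x\sup_{t\in I'}f_t(x)\le1+|I'|.\tag{5}
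$$

Let $t_0$ be the midpoint of $I$, and let $F$ be the supremum of $f_t$ over $t\ge0$ with $|t-t_0|\le L$. For complex $t$ we have $|f_t(x)|=e^{(\operatorname{Im}t)^2/2}f_{|t|}(x)$. Cauchy's estimate gives

$$
f_t(x)=\sum_{j\ge0}c_j(x)\Big(\frac{t-t_0}{L}\Big)^j,\qquad|c_j(x)|\le e^{L^2/2}F(x).
$$

Let $r\ge1$. Classify the tuples in $I^r$ by the integer parts of $\sum_i((t_i-t_0)/L)^j$ for $1\le j\le\lceil\log_2r\rceil$. There are at most $(r+2)^{\lceil\log_2r\rceil}$ classes. Since $|t_i-t_0|\le L/2$, the averages $\bar f=r^{-1}\sum_if_{t_i}$ of two tuples in one class differ pointwise by at most $C_LF\ln(r+1)/r$.

By Lemma 1, the normalized permanents of a whole class are at most $\prod_i\big(\bar f(x_i)+C_LF(x_i)\ln(r+1)/r\big)$, with $\bar f$ taken from one representative. By (5), the class contributes at most $(z+C_L\ln(r+1)/r)^r$. ∎

Now cut the $t$-axis into intervals $I_i$, and consider lists with $r_i$ entries in $I_i$. The multiset of counts is a union of independent multisets, one for each interval. Summing over these, and taking the suprema separately, gives

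$$
\sum_\lambda\psi(\lambda)\sup_\mu W_\mu(\lambda)\le\prod_iS_{I_i}(r_i;\psi).\tag{6}
$$

Here $\psi(\lambda)$ is the product of $\psi$ over all counts, zeros included. This yields a weighted form of the bound in [11].

**Lemma 3.** *Let $r\le n$ and $D\le2m$. Suppose $z\ge1$ and $\sum_xf_t(x)\psi(x)\le z$ for all $t$. Then*

$$
\sum_{|\lambda|=D}M_r(\lambda)\psi(\lambda)\le z^r\exp(CD^{1/3}\ln^2n).
$$

*Proof.* The case $D=0$ is immediate. Otherwise take $I_i=[2i,2i+2)$, where the means are at least $i^2$. A list with sum $D$ occupies $O(D^{1/3})$ intervals. So there are $\exp(O(D^{1/3}\ln n))$ possible vectors $(r_i)$. Apply (4), (6) and Lemma 2. ∎

Taking $\psi=1$ and using $\sum_sD_s=2m$, we get

$$
\sum_{\lambda_1,\dots,\lambda_k}\prod_sM_{n_s}(\lambda_s)\le\exp(Ck^{2/3}n^{1/3}\ln^2n).\tag{7}
$$

### D. The complexity of the hubs

Multiple edges will penalize squared degrees, so we need sharp asymptotics under a quadratic weight. Let $\phi$ be the standard normal density. For $0\le z<1$, define

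$$
\Xi_L(z)=\sum_{r\ge0}z^rG_L(r),\qquad
G_L(r)=\frac1{r!}\int_{\mathbb R^r}\sup_{t\in[0,L]^r}\operatorname{per}[\phi(y_i-t_j)]\,dy.
$$

Splitting the columns as in (6) shows that $\Xi_{2L}\le\Xi_L^2$. We may therefore define

$$
\Lambda(z)=\lim_{j\to\infty}2^{-j}\ln\Xi_{2^j}(z),\qquad
\kappa=2\int_0^\infty\Lambda(e^{-w^4})\,dw.\tag{8}
$$

For a large degree scale $B$, we use the following notation.

- $h_B(x)=\min(x,B\ln B)^2/B^2$, and $H_B(\lambda)$ is the sum of $h_B$ over the parts of $\lambda$.
- $\overline W_B(\lambda)$ is the supremum of $W_\mu(\lambda)$ over lists of at most $B^3$ means, each at most $B^3$.
- $W^\circ(\lambda)$ is the supremum over lists with exactly one mean for each part.
- $\mathcal F_B$ is the set of profiles with at most $\sqrt B\ln B$ parts, all in $[B/\ln B,\,B\ln B]$.

Moving a mean toward an interval containing all the counts increases its Poisson probability of each of them. Hence $W^\circ\le\overline W_B$ on $\mathcal F_B$.

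**Lemma 4.** *We have $1.41<\kappa<\infty$. As $B\to\infty$, both*

$$
\sum_\lambda\overline W_B(\lambda)e^{-H_B(\lambda)}\qquad\text{and}\qquad\sum_{\lambda\in\mathcal F_B}W^\circ(\lambda)e^{-H_B(\lambda)}
$$

*equal $\exp((\kappa+o(1))\sqrt B)$.*

*Proof. One interval.* Fix $L\ge2$ and $r$. Let $I=[b,b+L)$ with $b\to\infty$, and put $y=2\sqrt x-b$. Stirling's formula gives $\sqrt x f_{b+t}(x)\to\phi(y-t)$, uniformly for bounded $y$ and $t\in[0,L]$. Consecutive values of $y$ are $(1+o(1))/\sqrt x$ apart.

For $y\notin[0,L]$, the supremum of $f_t(x)$ over $I$ occurs at an endpoint. Chebyshev's inequality and (5) therefore make the terms with some large $|y_i|$ uniformly negligible. It follows that $S_I(r;1)\to G_L(r)$. If also $b/(2\sqrt B)\to w>0$, then

$$
S_I(r;e^{-h_B})\to e^{-rw^4}G_L(r).\tag{9}
$$

The same holds with all $y_i$ restricted to $[0,L)$. We write $G_L^\circ$ and $\Xi_L^\circ$ for the restricted versions.

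*Upper bound.* Take $I_i=[iL,(i+1)L)$, $w_i=iL/(2\sqrt B)$, and $Z_i=\sum_{r\le B^3}S_{I_i}(r;e^{-h_B})$. By (6), the first sum is at most $\prod_iZ_i$, a product over $O(B^{3/2})$ intervals. Lemma 2 gives $\ln Z_0=O(\ln^2B)$.

A Poisson variable with mean at least $1$ exceeds half its mean with probability at least $1/8$, by the Paley–Zygmund inequality. For $i\ge1$, Lemma 2 thus applies with $z=1-c\min(w_i^4,1)$. This justifies summing (9) over $r$, and it gives

$$
\ln Z_i\le C_L\ln^2(2+1/w_i).
$$

For large $w_i$, we use instead $S_{I_i}(r;e^{-h_B})\le\alpha^r$, where

$$
\alpha=\sum_xe^{-h_B(x)}\sup_{t\in I_i}f_t(x)\le e^{-w_i^2B/8}+(1+L)e^{-\min(w_i^4/4,\,\ln^2B)}.
$$

The inequality comes from splitting the sum at $x=w_i^2B/2$. Hence $\ln Z_i\le C_L(e^{-w_i^2/8}+e^{-\ln^2B})$, and the last terms sum to $o(1)$. Dominated convergence now gives

$$
\frac1{\sqrt B}\sum_i\ln Z_i\longrightarrow\frac2L\int_0^\infty\ln\Xi_L(e^{-w^4})\,dw<\infty.
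$$

Along $L=2^j$, the right side decreases to $\kappa$.

*Lower bound.* The value of $W^\circ$ on a union of profiles is at least the product of their values. For each $i$ with $\varepsilon\le w_i\le1/\varepsilon$, choose at most $1/\varepsilon$ parts $x$ with $2\sqrt x\in I_i$. The unions are distinct, and they lie in $\mathcal F_B$ for large $B$. Apply the restricted form of (9) and let $\varepsilon\to0$. The logarithm of the second sum, divided by $\sqrt B$, then has lower limit at least

$$
\frac2L\int_0^\infty\ln\Xi^\circ_L(e^{-w^4})\,dw.\tag{10}
$$

To compare $\Xi^\circ$ with $\Xi$, put $L'=L+2\sqrt L$ and $\tau=2\int_{\sqrt L}^\infty\phi$. Expand the permanent along the rows with $y_i\notin[-\sqrt L,L+\sqrt L]$. This gives $G_L(r)\le\sum_j\binom rj\tau^jG^\circ_{L'}(r-j)$, and so

$$
\Xi_L(z)\le(1-\tau)^{-1}\,\Xi^\circ_{L'}\big(z/(1-\tau)\big).
$$

Along $L=2^j$ we obtain $\liminf(\ln\Xi^\circ_{L'}(z'))/L'\ge\Lambda(z)$ whenever $z<z'<1$. The monotone function $\Lambda$ has at most countably many discontinuities. Fatou's lemma, applied to (10) with $L'$ in place of $L$, gives the lower bound $\kappa$.

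*The numerical bound.* Choose $t=y\in[0,L]^r$ and expand permutations into cycles, as for the ideal Bose gas. This gives

$$
\ln\Xi_L(z)\ge\sum_{j\ge1}\frac{z^j}j\int_{[0,L]^j}\phi(y_1-y_2)\cdots\phi(y_j-y_1)\,dy.
$$

The integral is asymptotic to $L/\sqrt{2\pi j}$. Substituting in (8), we get $\kappa\ge\sqrt{2/\pi}\,\Gamma(5/4)\,\zeta(7/4)>1.41$. ∎

## IV. The minimal penalty on simple graphs

This section estimates the factor $\sigma$ in (2) and derives the three cases of (1). It then turns to Bayesian codes and to the conditioned model.

### A. The cost of avoiding multiple edges

Let $B$ be a scale of polynomial size in $n$, and put $\Delta=B\ln B$. Define

$$
y_u=(1-1/\ln n)\min(d_u,\Delta)\,\mathbf 1\{d_u\ge\ln^4n\},
$$

$$
Y_s=\sum_{g(u)=s}y_u^2,\qquad Q_s=\sum_{g(u)=s}\min(d_u,\Delta)^2=B^2H_B(\lambda_s).
$$

Then

$$
Y_s\ge(1-2/\ln n)Q_s-2m\ln^4n.\tag{11}
$$

To *decouple* block $s$, let each of its slots independently pick $u$ with probability $y_u/D_s$, and otherwise stay blank. Edges with a blank end are discarded.

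**Lemma 5.** *(a) Decouple any set of blocks, and fix the matchings in the others. The original probability of being simple is at most twice the decoupled probability.*

*(b) Suppose $e_{st}\ge\beta D_sD_t$ for some $s,t$, possibly equal, where $\beta\Delta^2\to0$. Then*

$$
\ln\sigma\le-(1-o(1))\,\beta^2Y_sY_t/4+O(\ln n).
$$

*Proof.* (a) By the Chernoff bound, no vertex $u$ is picked more than $d_u$ times, except with probability $ne^{-(\ln^2n)/2}\le1/2$. Condition on this event and fill the blanks uniformly so as to reach the prescribed degrees. The result is invariant under permutations of the slots in each block, so it has the original law. It can be simple only if the decoupled graph was simple.

(b) Decouple $s$ and $t$. Replace $m_{st}$ by a Poisson variable with that mean, at the cost of a factor $1/p(m_{st})\le e\sqrt m$. The pair counts become independent Poisson variables with means $\nu_{uv}\ge\beta y_uy_v$. The probability $e^{-\nu}(1+\nu)$ of at most one edge decreases in $\nu$, and equals $\exp(-(1-o(1))\nu^2/2)$ as $\nu\to0$. This proves the claim for $s\ne t$.

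For $s=t$, the pairs contribute $(1-o(1))\beta^2(Y_s^2-\sum y_u^4)/4$ to the negative logarithm. The absence of loops contributes at least $\sum\beta y_u^2/2\ge\sum\beta^2y_u^4/4$. ∎

### B. One block

Choose $B$ by $B^{9/2}=32m^2/\kappa$, so that $4m^2/B^4=\kappa\sqrt B/8$.

*Upper bound.* Lemma 5(b) applies with $\beta=1/(2m)$. For any $c,c'>0$,

$$
\frac{cY_1^2}{16m^2}\ge\frac{c'Y_1}{B^2}-\frac{4m^2c'^2}{cB^4}.
$$

Take $c=1-o(1)$ from the lemma and $c'=(1-2/\ln n)^{-1}$. By (11), uniformly in $\lambda$,

$$
\ln\sigma(\lambda)\le-H_B(\lambda)+(\kappa/8+o(1))\sqrt B.
$$

Equations (3) and (4) and Lemma 4 give $R_1\le(9\kappa/8+o(1))\sqrt B$.

*Lower bound.* For fixed $x>0$, Lemma 4 at scale $B/\sqrt x$ gives

$$
\sum_{\lambda\in\mathcal F_B}W^\circ(\lambda)e^{-xH_B(\lambda)}\le\exp\big((\kappa x^{-1/4}+o(1))\sqrt B\big),
$$

and this is sharp at $x=1$. Apply Markov's inequality with $x$ slightly above and slightly below $1$. Almost all of the sum at $x=1$ then comes from a set $\mathcal F'$ on which $H_B=(\kappa/4+o(1))\sqrt B$. Thus

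$$
\sum_{\lambda\in\mathcal F'}W^\circ(\lambda)=\exp\big((5\kappa/4+o(1))\sqrt B\big).\tag{12}
$$

Each $\lambda\in\mathcal F'$ has $|\lambda|=o(m)$. Add $\lfloor n/2\rfloor$ equal means $\mu$ with sum $2m-|\lambda|$. With probability at least $c/\sqrt n$, their profile $\lambda'$ has exactly that sum and no part above $\ln n$. The union $\lambda\cup\lambda'$ determines both pieces, and (4) gives $M_n(\lambda\cup\lambda')\ge W^\circ(\lambda)W_\mu(\lambda')$.

It remains to bound $\sigma(\lambda\cup\lambda')$ from below. With one block, the graph comes from a uniform perfect matching of $2m$ stubs. We use the lopsided local lemma for matchings [17], [20], in the following form. Let each event $E_i$ say that the matching contains a given partial matching. Suppose $x_i\in[0,1)$ and $\Pr(E_i)\le x_i\prod_j(1-x_j)$, the product running over events incompatible with $E_i$. Then no $E_i$ occurs with probability at least $\prod_i(1-x_i)$.

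Apply this to loops and pairs of parallel edges. Here $Q=\sum_ud_u^2=(\kappa/4+o(1))B^{5/2}$. The probabilities of these events sum to at most

$$
(1+o(1))\frac{Q^2}{16m^2}+O(Q/m)=(\kappa/8+o(1))\sqrt B.
$$

The events involving any one stub have total probability $O(\Delta/m+\Delta Q/m^2)=o(1)$. Incompatible events share a stub, so we can take $x_i=(1+o(1))\Pr(E_i)$. Hence $\sigma\ge\exp(-(\kappa/8+o(1))\sqrt B)$. Together with (12) and the upper bound, this proves

$$
R_1\sim\tfrac98\kappa\sqrt B=\tfrac98(32\kappa^8m^2)^{1/9}.\tag{13}
$$

### C. Few blocks

Let $2\le k\le n^{1/4-\delta}$. The error in (3) is then $o(kn^{1/4})$.

*Lower bound.* Give each of the first $k-1$ blocks $\lceil\sqrt n\rceil$ vertices. The last block has $n'\sim n$ vertices. Put $B=\sqrt{2n'}$. By Lemma 4 and the pigeonhole principle, some $D\le B^{3/2}\ln^2B$ satisfies

$$
\sum_{\lambda\in\mathcal F_B,\ |\lambda|=D}W^\circ(\lambda)e^{-H_B(\lambda)}\ge\exp\big((\kappa-o(1))\sqrt B\big).
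$$

Set $m_{sk}=D$ for $s<k$, which uses $o(m)$ edges. Put all the remaining edges inside block $k$.

In (2), use these profiles in the first $k-1$ blocks, and bound $M_{n'}$ from below by letting the slots of block $k$ pick vertices uniformly. A hub of degree $d$ then has distinct neighbors with probability

$$
\prod_{j<d}(1-j/n')\ge\exp(-h_B(d)-d^3/n'^2).
$$

The cubic terms sum to $o(1)$ in each block. The edges inside block $k$ form a simple graph with probability at least $\prod_{j<m}(1-1/n'-2j/n'^2)\ge c$. All these events are independent, so

$$
\ln Z\ge(k-1)(\kappa-o(1))(2n)^{1/4}.
$$

*Upper bound.* Fix $(n_s)$, $(m_{st})$ and $\varepsilon>0$. Put $B^2=2(1+\varepsilon)n$ and $\gamma=\delta/10$. Call block $s$ *rich* if $Q_s>n^{5/4-\gamma}$, and *poor* otherwise. At the cost of a factor $2^k$, we fix the set of rich blocks. By (11), a rich block has

$$
Y_s\sim Q_s,\qquad D_s\ge Q_s/\Delta\ge n^{3/4-\gamma-o(1)}.
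$$

By (7), the total weight $\sum\prod_sM_{n_s}(\lambda_s)$ is at most $\exp(n^{1/2-\delta/2})$.

*Step 1: poor blocks have little complexity.* Let $B'=n^{1/2-2\gamma/5}$. A poor profile has $H_{B'}\le n^{5/4-\gamma}/B'^2=\sqrt{B'}$. By (4) and Lemma 4, the poor profiles of one block have total weight $\exp(O(\sqrt{B'}))=\exp(o(n^{1/4}))$.

*Step 2: rich blocks attach to poor ones.* Put $\beta=1/(n\ln^3n)$. Suppose $e_{st}\ge\beta D_sD_t$ for rich blocks $s,t$, possibly equal. Lemma 5(b) gives $\sigma\le\exp(-n^{1/2-2\gamma-o(1)})$. Since $2\gamma<\delta/2$, the contribution to $Z$ is $o(1)$.

We may therefore assume that each rich block $s$ sends $D_s'\ge(1-2m\beta)D_s\sim D_s$ edges to poor blocks. In particular, at most $k-1$ blocks are rich.

*Step 3: these edges cannot be spread too evenly.* Fix a rich block $s$. Put $a=D_s'/n$, so that $n^{-1/2}\le a\le C$, and let $J=\lceil\ln^2n\rceil$. For a vertex $v$ in a poor block, let $b_v$ be its number of edges to $s$. Define

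$$
\chi(b)=\binom b2-ab+\frac{a^2}2,\qquad\xi(b)=\chi(\min(b,J)).
$$

Call the matchings in the poor blocks *bad for $s$* if $\sum_v\xi(b_v)<-na^2/\ln n$. We show that bad matchings contribute negligibly to $Z$.

Let $\tau=J^{-2}$. We first claim that a Poisson variable $X$ with any mean $x$ satisfies

$$
\mathbb Ee^{-\tau\xi(X)}\le z:=1+C\tau^2a^2\ln^2n.\tag{14}
$$

Note that $-C\le\xi\le J^2$ and $\mathbb E\chi(X)=(x-a)^2/2$. If $x\le\ln n$, then

$$
\mathbb E\xi(X)\ge\tfrac12(x-a)^2-n^{-10},\qquad
\mathbb E\xi(X)^2\le\mathbb E\chi(X)^2\le C\big((x-a)^2+a^2\big)\ln^2n.
$$

Now (14) follows from $\tau\ln^2n\to0$ and $e^{-y}\le1-y+y^2$ for $|y|\le1$. If $x>\ln n$, then $\xi(X)\ge(\ln^2n)/10$ with probability at least $1/2$. The expectation is then at most $(e^{C\tau}+e^{-\tau(\ln^2n)/10})/2\le1$.

In a poor block $t$, the stubs facing $s$ form a uniform subset of size $m_{st}$. Replace this subset by independent selection with probability $m_{st}/D_t$ (zero if $D_t=0$). This costs a factor of at most $D_t+1$, because $m_{st}$ is a mode of the resulting binomial size. Consequently,

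$$
\mathbb E\Big[\exp\Big(-\tau\sum_{g(v)=t}\xi(b_v)\Big)\ \Big|\ \lambda_t\Big]\le(D_t+1)\,\psi_t(\lambda_t),
$$

where $\psi_t(d)=\mathbb E\exp\big(-\tau\xi(\operatorname{Bin}(d,m_{st}/D_t))\big)\le2$.

A thinned Poisson variable is Poisson. So (14) is exactly the hypothesis of Lemma 3 for $\psi_t$. The matchings in different blocks are independent, and Markov's inequality gives

$$
\begin{aligned}
\sum_{\lambda_1,\dots,\lambda_k}\Pr(\text{bad for }s)\prod_tM_{n_t}(\lambda_t)
&\le e^{-\tau na^2/\ln n}\,z^n\,(2m+1)^k\exp(n^{1/2-\delta/2})\\
&\le\exp\big(-na^2/\ln^6n+2n^{1/2-\delta/2}\big).
\end{aligned}
$$

Since $na^2\ge n^{1/2-2\gamma-o(1)}$, this is $o(1/k)$. We may thus discard all matchings that are bad for some $s$.

*Step 4: the remaining matchings are costly.* Put

$$
\Phi(b)=\binom{\min(b,J)}2+a(b-J)_+=ab-\frac{a^2}2+\xi(b).
$$

There are at most $n$ vertices in poor blocks, and $\sum_vb_v=na$. So the remaining matchings satisfy

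$$
\sum_v\Phi(b_v)\ge\frac{na^2}2-\frac{na^2}{\ln n}=(1-o(1))\frac{D_s^2}{2n}.\tag{15}
$$

Fix such matchings and decouple all rich blocks. For each $v$, split the $b_v$ slots of $s$ adjacent to $v$ into groups. Use one group if $b_v\le2J$. Otherwise use one group of size $J$ and further groups with sizes in $[J,2J]$. These groups contain at least $\Phi(b_v)$ pairs in total.

Two slots of a group pick the same vertex with probability $\alpha_s=Y_s/D_s^2$, and this creates a double edge. Any two distinct such events have joint probability at most $\alpha_s\Delta/D_s$. Since $J^2\Delta/D_s\to0$, Bonferroni's inequality shows that a group of size $j$ avoids all of them with probability at most $\exp(-(1-o(1))\alpha_s\binom j2)$.

The groups for all $s$ and $v$ are disjoint, hence independent. By (15) and Lemma 5(a), the conditional probability of being simple is at most

$$
2\exp\Big(-(1-o(1))\sum_{s\text{ rich}}\frac{Q_s}{2n}\Big)\le2\prod_{s\text{ rich}}e^{-H_B(\lambda_s)}.
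$$

Sum over the rich profiles with (4) and Lemma 4, and over the poor ones with Step 1. This gives $\ln Z\le(k-1)(\kappa+o(1))\sqrt B$. Letting $\varepsilon\to0$, we conclude that

$$
R_k\sim\kappa(k-1)(2n)^{1/4}.\tag{16}
$$

### D. Many blocks

Let $n^{1/4+\delta}\le k\le n^{1/2-\delta}$ and $K=k(k+1)/2$. By (7), $\ln Z\le o(k^2)$, and the usual multinomial complexity takes over. Indeed,

$$
\sum_{(m_{st})}\prod_{s\le t}p(m_{st})\le e^K\Big(\sum_{j\ge0}p(j)e^{-jK/m}\Big)^K\le\big(C\sqrt{m/K}\big)^K.
$$

So (2) gives $R_k\le\frac K2\ln(m/K)+O(K)$.

For the reverse bound, take block sizes and counts $m_{st}$ as equal as possible. Perturb the counts by integers in $[-h,h]$ with sum zero, where $h=\lfloor m/(4K)\rfloor$. Zero is the most frequent sum, so there are at least $(2h+1)^K/(2hK+1)$ perturbations. Each has $V\ge(n+1)^{-k}(c\sqrt{K/m})^K$.

Take $\theta\equiv1$ and add the edges one at a time. Each repeats an earlier edge with probability $O(1/n)$. Each of the $O(n/k)$ edges inside blocks is a loop with probability $O(k/n)$. Hence $Z\ge c$, and

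$$
R_k=\tfrac K2\ln(m/K)+O(K)\sim\tfrac14k^2\ln(n/k^2).\tag{17}
$$

Equations (13), (16) and (17) give the main result.

**Theorem 1.** *Let $m/n\to\rho\in(0,\infty)$ and fix $\delta\in(0,1/4)$. For the Poisson DC-SBM evaluated on simple graphs, the least regret against all symmetric priors satisfies (1), uniformly in each range of $k$, with $\kappa$ given by (8).*

The criterion $\mathit{BIC}_{DC}$ of [3] adds $O(k^2\ln n)$ to the negative maximized log-likelihood. For $k\le n^{1/4-\delta}$, no penalty of that size gives a code. This remains true if the maximized likelihood is replaced by the smaller quantity $P^*$.

### E. Limits of Bayesian codes

The optimal code spends nothing on multigraphs, whereas a Bayesian code inherits them from the likelihood. We now show that no prior can make up for this. Assume $k\le n^{1/4}$.

Let $P_\Pi$ be the ICL of any prior. It need not be symmetric, and it may depend on $n,m,k$. The ratio $P^*/P_\Pi$ depends only on $g$, the degrees and $(m_{st})$. A bound on the regret for simple graphs therefore extends to every multigraph that shares these statistics with a simple graph. Since $P_\Pi$ has total mass at most one, its regret is at least the logarithm of (2) with $\sigma$ replaced by $\mathbf 1\{\sigma>0\}$.

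We bound this sum by a spacing construction like those in [9], [10]. Take blocks of nearly equal size, and share the edges nearly equally among their interiors. Consider a block with $r$ vertices and total degree $D$, and put $I=\lfloor\varepsilon D^{1/3}\rfloor$.

For each $i\in(I/2,I]$, include either no hub or one hub with degree $x\in[16i^2,16(i+1)^2)$ and mean $x$. The sum of $p(x)$ over each such window is at least $1$. These hub profiles thus have total $W^\circ$-weight at least $2^{I/2}$, and each has sum $O(\varepsilon^3D)$.

Complete each one with $\lfloor r/2\rfloor$ equal means, as in Section IV-B. With probability at least $c/\sqrt D$, the total degree is exactly $D$, the added degrees are at most $\ln n$, and at least $c'D$ of them are positive. Here $c'$ depends only on $\rho$.

The sorted degrees have even sum. For small $\varepsilon$, they also satisfy the Erdős–Gallai conditions [21],

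$$
\sum_{i\le j}d_i\le j(j-1)+\sum_{i>j}\min(d_i,j)\quad\text{for all }j.
$$

This is immediate for $j>d_1$. For $j\le d_1=O(D^{2/3})$, the left side is at most $O(\varepsilon^3D)+j\ln n$, and the right side is at least $c'D-j$. So each of these profiles has a simple realization.

Multiplying over the blocks, and using $V\ge e^{-O(k\ln n)}$, we obtain the following.

**Theorem 2.** *Let $m/n\to\rho\in(0,\infty)$ and $1\le k\le n^{1/4}$. For large $n$, the Bayesian code of every prior for the Poisson DC-SBM has regret at least $c_\rho k^{2/3}n^{1/3}$ on simple graphs, where $c_\rho>0$.*

For $k\le n^{1/4-\delta}$, this exceeds $R_k$ by a power of $n$.

### F. Conditioning on simplicity

Another way to adapt the DC-SBM to simple graphs is to condition on simplicity, for each $g$ and each parameter value. The edges are then independent with probabilities $\nu/(1+\nu)$, where $\nu=\theta_u\theta_v\omega_{g(u)g(v)}$. Let $\widetilde R_k$ be the resulting minimal penalty, and again assume $k\le n^{1/4}$. We use the classical counts of partitions [22]: an integer $D$ has at most $\exp(\pi\sqrt{2D/3})$ partitions, and $\exp((1+o(1))\pi\sqrt{D/3})$ partitions into distinct parts.

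Given $g$, the symmetrized likelihood is constant on each class of graphs with the same $(m_{st})$ and profiles. Each class therefore contributes at most one to the sum of maximized conditional likelihoods. Since $\sum_s\sqrt{D_s}\le\sqrt{2km}$, we get

$$
\widetilde R_k\le2\pi\sqrt{km/3}+O(k^2\ln n).
$$

For a lower bound we use *threshold graphs* [21]. These have real weights $x_u$ with $x_u+x_v>0$ on edges and $x_u+x_v<0$ on non-edges. Up to isomorphism and isolated vertices, those with $j$ edges correspond bijectively to partitions of $j$ into distinct parts. A partition with largest part $l$ uses $l+1$ vertices.

Take blocks of nearly equal size, each containing $j\sim m/k$ edges. Only a vanishing fraction of the partitions has largest part at least $\lfloor n/k\rfloor$, since this is a fixed positive fraction of $j$. So almost all these threshold graphs fit in a block.

Set $\omega_{st}=0$ for $s\ne t$, and choose the parameters within blocks so that $\nu=e^{T(x_u+x_v)}$. As $T\to\infty$, any prescribed tuple of threshold graphs has probability tending to one. Each tuple of isomorphism classes therefore contributes one to the sum, and the block assignments cost only $O(k\ln n)$.

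**Theorem 3.** *Let $m/n\to\rho\in(0,\infty)$ and $1\le k\le n^{1/4}$. For the DC-SBM conditioned on simplicity,*

$$
(1-o(1))\,\pi\sqrt{km/3}\ \le\ \widetilde R_k\ \le\ (2+o(1))\,\pi\sqrt{km/3}.
$$

Thus counting degree histograms, as in [5], has the right order for the conditioned model. The two ways of handling simple graphs, although close when all edge probabilities are small, have penalties that differ by a power of $n$.

All three theorems concern worst-case code length on sparse graphs. They do not identify the smallest penalty that makes order selection consistent. We also leave open a closed form for $\kappa$, the window $k=n^{1/4+o(1)}$, and efficient evaluation of the optimal code.

## References

[1] P. W. Holland, K. B. Laskey, and S. Leinhardt, "Stochastic blockmodels: First steps," *Social Networks*, vol. 5, 1983.

[2] B. Karrer and M. E. J. Newman, "Stochastic blockmodels and community structure in networks," *Phys. Rev. E*, vol. 83, 016107, 2011.

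[3] X. Yan, "Bayesian model selection of stochastic block models," arXiv:1605.07057, 2016.

[4] E. Côme and P. Latouche, "Model selection and clustering in stochastic block models with the exact integrated complete data likelihood," arXiv:1303.2962, 2013.

[5] T. P. Peixoto, "Nonparametric Bayesian inference of the microcanonical stochastic block model," *Phys. Rev. E*, vol. 95, 012317, 2017.

[6] M. Papamichalis and R. Ruane, "Evidence thresholds of collapsed structured block models," arXiv:2601.02828, 2026.

[7] A. Cerqueira, S. Gallo, F. Leonardi, and C. Vera, "Consistent model selection for the degree corrected stochastic blockmodel," arXiv:2302.03734, 2023.

[8] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[9] A. Orlitsky, N. P. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

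[10] J. Acharya, H. Das, and A. Orlitsky, "Tight bounds on profile redundancy and distinguishability," in *Proc. NIPS*, 2012.

[11] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Tight bounds for universal compression of large alphabets," in *Proc. ISIT*, 2013.

[12] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, vol. 29, 2001.

[13] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[14] B. D. McKay, "Asymptotics for symmetric 0-1 matrices with prescribed row sums," *Ars Combin.*, vol. 19A, 1985.

[15] S. Janson, "The probability that a random multigraph is simple," *Combin. Probab. Comput.*, vol. 18, 2009.

[16] L. Lu and L. A. Székely, "A new asymptotic enumeration technique: The Lovász local lemma," arXiv:0905.3983, 2009.

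[17] L. Lu, A. Mohr, and L. Székely, "Quest for negative dependency graphs," in *Recent Advances in Harmonic Analysis and Applications*. Springer, 2013.

[18] G. W. Soules, "New permanental upper bounds for nonnegative matrices," *Linear Multilinear Algebra*, vol. 51, 2003.

[19] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, 1997.

[20] P. Erdős and J. Spencer, "Lopsided Lovász local lemma and Latin transversals," *Discrete Appl. Math.*, vol. 30, 1991.

[21] N. V. R. Mahadev and U. N. Peled, *Threshold Graphs and Related Topics*. North-Holland, 1995.

[22] G. E. Andrews, *The Theory of Partitions*. Addison-Wesley, 1976.
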